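\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}

\title{\bf A Short Analysis of Conditional-Median for Constrained \\ Heterogeneous Facility Location with Max-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two facilities are to be built at distinct candidate locations on a line. Each of $n$ agents has a private position, publicly approves one or both facilities, and pays her distance to the farthest one she approves. Lotfi and Voudouris proved that their {\sc Conditional-Median} mechanism is strategyproof, $11$-approximate for the social cost, and $5$-approximate for the max cost. We give a short, self-contained proof of this result, in which both ratios come from one bound on how far the facilities land from their optimal locations. The argument also gives a ratio of at most $11$ for the sum of the $k$ largest costs for every $k$, and at most $5$ when $k \leq n/3$.
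\end{abstract}

\section{Introduction} \label{sec:intro}
We revisit the following two-facility location problem. Every agent $i$ in a set $N$ of size $n \geq 1$ has a private {\em position} $x_i \in \mathbb{R}$ and {\em approves} at least one of two facilities, $F_1$ and $F_2$. The approvals are public, and $N_j$ denotes the set of agents approving $F_j$. We write $d$ for distance on the line, and identify an agent with her position when she appears as an argument of $d$.

The facilities must be built at different points of a finite set $C \subset \mathbb{R}$ of at least two {\em candidate locations}. A {\em feasible solution} is thus a pair $\by=(y_1,y_2) \in C^2$ with $y_1 \neq y_2$. The {\em individual cost} of agent $i$, the {\em social cost}, and the {\em max cost} are
\begin{align*}
\cost_i(\by) = \max_{j:\, i \in N_j} d(i,y_j), \qquad
\SC(\by) = \sum_{i \in N} \cost_i(\by), \qquad
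\MC(\by) = \max_{i \in N} \cost_i(\by).
\end{align*}
A {\em mechanism} maps the reported positions and the approvals to a feasible solution $\bw=(w_1,w_2)$. It is {\em strategyproof} if no agent can ever lower her cost by reporting a false position. Its {\em approximation ratio} for an objective $f$ is at most $\rho$ if, on every instance, $f(\bw) \leq \rho \cdot f(\bo)$ for every feasible solution $\bo$.

The problem is due to \citet{zhao2023}, whose strategyproof mechanisms have ratios $2n+1$ for the social cost and $9$ for the max cost. \citet{lotfi2024} then introduced {\sc Conditional-Median}, and showed that this one strategyproof mechanism has ratios $11$ and $5$. Their social cost proof treats three cases by separate chains of inequalities. In two of them, the agents are split according to the facility that determines their cost; the third goes through a reduction to worst-case instances. The max cost needs a case analysis of its own. We know of no other proof of their result.

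\subsection*{Our contribution}
In Section~\ref{sec:results} we reprove the result of \citet{lotfi2024} in full, for the same mechanism and with the same constants. The idea is to bound the displacement of the facilities first, and only then look at the agents. The mechanism consults at most two median agents. If they are at distances $r$ and $r'$ from the relevant optimal locations, then each facility that some agent approves lands within $2r$, or within $2r+2r'$, of its optimal location. This gives the max cost ratio at once, as $5=1+2+2$. For the social cost, we observe that a sixth of the agents already pay at least $r$ in the optimum and lose nothing under the mechanism. They can cover a loss of $2r$ for each of the other five sixths, which gives $11=1+2\cdot 5$; the $r'$ terms are covered by a disjoint set of agents. Once the displacement is bounded, neither proof distinguishes between the cases of the mechanism.

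In Section~\ref{sec:connection} we apply the same inequalities to the sum of the $k$ largest individual costs, an objective that \citet{lotfi2024} proposed for future study. The ratio is at most $11$ for all $k$, and at most $5$ for $k \leq n/3$.

\subsection*{Other related work}
Approximate mechanism design without money goes back to \citet{procaccia2013}; see \citet{chan2021} for a survey of its facility location side. Several of our ingredients are known. Charging to the half of the agents that lie beyond a median is the standard way to get a ratio of $3$ for one facility with candidate locations, a setting studied by \citet{feldman2016}. \citet{lotfi2024} use such a half in one of their subcases. From them we also take the observation that, when $F_1$ occupies the optimal location of $F_2$, the optimal location of $F_1$ is free for $F_2$. \citet{kanellopoulos2026} charge losses to the displacement of the first facility in a similar way, in their analysis of a randomized mechanism for the variant where an agent pays the sum of her distances. Our strategyproofness proof is the usual median argument, with the comparison of dropped and added locations that \citet{gruszecki2026} use when all agents care about all facilities. What we add is the uniform displacement bound for {\sc Conditional-Median} and the single count that turns it into the ratio $11$.

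\subsection*{Some useful notation and observations}
The {\em median} of a nonempty set $S$ of agents is its $\lceil |S|/2 \rceil$-th member from the left; the upper median would work equally well. Ties between agents, and between equally close candidate locations, are resolved by fixed orders. Besides the triangle inequality, the approximation bounds need only the following fact. If $m$ is the median of $S$ and $z \in \mathbb{R}$, then
\begin{align} \label{eq:half}
d(i,z) = d(i,m) + d(m,z) \quad \text{for at least half of the agents } i \in S.
\end{align}
Indeed, at least half of $S$ lies weakly to the left of $m$, at least half lies weakly to the right, and we can take a side facing away from $z$.

\section{Results} \label{sec:results}
Rename the facilities so that $|N_1| \geq |N_2|$, and define two sets of agents:
\begin{align*}
(G,R) =
\begin{cases}
(N_1 \setminus N_2,\ N_2) & \text{if } |N_1 \setminus N_2| \geq |N_1 \cap N_2|,\\
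(N_1 \cap N_2,\ \varnothing) & \text{otherwise.}
\end{cases}
\end{align*}
These sets are disjoint, and all members of $G$ approve the same facilities. Since $|N_2 \setminus N_1| \leq |N_1 \setminus N_2|$, the set $G$ is a largest one among $N_1 \setminus N_2$, $N_1 \cap N_2$ and $N_2 \setminus N_1$. Hence $|G| \geq n/3$. In this notation, {\sc Conditional-Median} works in two stages.
\begin{itemize}
\item \textbf{(Stage 1)} Let $m$ be the median of $G$. Put $F_1$ at the candidate location closest to $m$. If $m$ also approves $F_2$, put $F_2$ at the second-closest one and stop.
\item \textbf{(Stage 2)} Let $m'$ be the median of $R=N_2$. Put $F_2$ at the point of $C \setminus \{w_1\}$ closest to $m'$. (If $N_2$ is empty, $F_2$ affects no cost and goes to any free location.)
\end{itemize}

\begin{theorem} \label{thm:sp}
No agent can lower her cost under {\sc Conditional-Median} by misreporting her position.
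\end{theorem}

\begin{proof}
The sets $G$ and $R$ do not depend on the reports, and agents outside them are ignored. An agent in $G$ cares only about the facilities placed in Stage 1, and an agent in $R$ influences only Stage 2. So, fix an agent $i \in G \cup R$ and consider her own stage. It selects the one or two points closest to the median of her group, from a set that she cannot change. It suffices to show that she cannot decrease her largest distance to a selected point.

Suppose that her misreport moves the median from position $a$ to position $b \neq a$; by symmetry, let $b>a$. Then $x_i \leq a$, because an agent strictly to the right of the median cannot move it to the right. Let $y$ be any point selected for $a$ but not for $b$, and $y'$ any point selected for $b$ but not for $a$. The function $\varphi(x) = (x-y)^2-(x-y')^2$ is affine and satisfies $\varphi(a) \leq 0 \leq \varphi(b)$. It is therefore nondecreasing, so $\varphi(x_i) \leq 0$, that is, $d(i,y) \leq d(i,y')$. Thus, the misreport can only replace selected points by points at least as far from $i$.
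\end{proof}

For the approximation bounds, fix any feasible solution $\bo=(o_1,o_2)$ and put
\begin{align*}
c_i = \cost_i(\bo), \qquad r = c_m, \qquad r' = d(m',o_2),
\end{align*}
with $r'=0$ if $R$ is empty. The solution $\bo$ puts the facilities approved by $m$ at distinct candidate locations within distance $r$ of her, and Stage 1 puts them at the closest ones. Hence,
\begin{align} \label{eq:m}
\cost_m(\bw) \leq r.
\end{align}

\begin{lemma} \label{lem:main}
We have $\cost_i(\bw) \leq c_i + 2r$ for $i \notin R$, and $\cost_i(\bw) \leq c_i + 2r + 2r'$ for $i \in R$.
\end{lemma}

\begin{proof}
By the triangle inequality, $\cost_i(\bw)-c_i$ is at most the largest displacement $d(o_j,w_j)$ of a facility approved by $i$. If $F_j$ is placed in Stage 1, then both $o_j$ and, by \eqref{eq:m}, $w_j$ are within $r$ of $m$. So $d(o_j,w_j) \leq 2r$.

If $F_2$ is placed in Stage 2, it matters only to the agents of $R$, and we may assume that there are some. There is a free location within $2r$ of $o_2$: either $o_2$ itself is free, or $o_2=w_1$, in which case $o_1$ is free and $d(o_1,o_2)=d(o_1,w_1) \leq 2r$. Therefore $d(m',w_2) \leq r'+2r$, and so $d(o_2,w_2) \leq 2r'+2r$.
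\end{proof}

\begin{theorem} \label{thm:SC}
{\sc Conditional-Median} is $11$-approximate for the social cost.
\end{theorem}

\begin{proof}
Let $z$ be the location in $\bo$ of a facility that determines the cost of $m$, so that $d(m,z)=r$. Recall that all members of $G$ approve the same facilities as $m$. Applying \eqref{eq:half} to $G$ and $z$, and then \eqref{eq:m}, we get a set $H \subseteq G$ with $|H| \geq |G|/2 \geq n/6$ such that
\begin{align*}
c_i \geq d(i,z) = d(i,m) + r \geq d(i,m)+\cost_m(\bw) \geq \cost_i(\bw) \qquad \text{for all } i \in H.
\end{align*}
So the agents of $H$ have $c_i \geq r$, and they lose nothing when $\bo$ is replaced by $\bw$. Applying \eqref{eq:half} to $R$ and $o_2$, we get a set $H' \subseteq R$ with $|H'| \geq |R|/2$, whose members have $c_i \geq d(i,o_2) \geq r'$. (If $R$ is empty, so is $H'$.) Now use Lemma~\ref{lem:main} for the agents outside $H$, of whom there are at most $5|H|$:
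\begin{align*}
\SC(\bw) - \SC(\bo)
\leq 2r \cdot 5|H| + 2r' \cdot 2|H'|
\leq 10 \sum_{i \in H} c_i + 4 \sum_{i \in H'} c_i
\leq 10 \cdot \SC(\bo).
\end{align*}
The last step holds because $H$ and $H'$ are disjoint.
\end{proof}

The following instance of \citet{lotfi2024} shows that this count cannot be improved.

\begin{example}
Take $C=\{0,\varepsilon,1,1+\varepsilon\}$ for a small $\varepsilon>0$, and an integer $q \geq 1$. At $0$, put $2q$ agents approving only $F_1$, $2q$ approving only $F_2$, and $q$ approving both. At $1/2+2\varepsilon$, put $q+1$ agents approving both. The mechanism returns $(1,1+\varepsilon)$; compare it with $\bo=(0,\varepsilon)$. As $\varepsilon \to 0$, the last $q+1$ agents, who form $H$, pay $r = 1/2$ in both solutions. The cost of each of the other $5q$ agents rises from $0$ to $2r$. The ratio tends to $1+10q/(q+1)$, which approaches $11$ as $q$ grows. \hfill $\qed$
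\end{example}

The max cost needs nothing beyond the lemma.

\begin{theorem} \label{thm:MC}
{\sc Conditional-Median} is $5$-approximate for the max cost.
\end{theorem}

\begin{proof}
Each of $c_i$, $r$ and $r'$ is at most $\MC(\bo)$, so Lemma~\ref{lem:main} gives $\cost_i(\bw) \leq 5 \cdot \MC(\bo)$ for all $i$.
\end{proof}

This bound is tight too, again by an instance of \citet{lotfi2024}.

\begin{example}
Take $C=\{0,2,6\}$ and a small $\varepsilon>0$. Three agents at $1+\varepsilon$ approve only $F_1$. One agent at $1$ and two agents at $3+\varepsilon$ approve only $F_2$. The mechanism returns $(2,6)$, where the agent at $1$ pays $5$, while $\bo=(0,2)$ has max cost $r=r'=1+\varepsilon$. \hfill $\qed$
\end{example}

\section{Between the max cost and the social cost} \label{sec:connection}
For $k \in \{1,\dots,n\}$, let $\TC_k(\by)$ be the sum of the $k$ largest individual costs in $\by$, so that $\TC_1=\MC$ and $\TC_n=\SC$. Simultaneous approximation of such objectives was studied for a single facility, without incentive constraints, by \citet{han2023}. Restricting our count to $k$ agents gives a bound for all of them.

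\begin{theorem} \label{thm:topk}
For every $k \in \{1,\dots,n\}$, the approximation ratio of {\sc Conditional-Median} for $\TC_k$ is at most
$$\max\bigl\{5,\ \min\{11,\ 1+12k/n\}\bigr\}.$$
In particular, it is always at most $11$, and it is at most $5$ when $k \leq n/3$.
\end{theorem}

\begin{proof}
Let $T$ consist of $k$ agents with the largest costs in $\bw$, and take $H$ and $H'$ from the proof of Theorem~\ref{thm:SC}. Set $\alpha_i = 2|T \setminus H|/|H|$ for $i \in H$, set $\alpha_i = 2|T \cap R|/|H'|$ for $i \in H'$, and set $\alpha_i=0$ otherwise. Lemma~\ref{lem:main} and the properties of $H$ and $H'$ give
\begin{align*}
\TC_k(\bw) \leq \sum_{i \in T} c_i + 2r\,|T \setminus H| + 2r'\,|T \cap R| \leq \TC_k(\bo) + \sum_{i \in N} \alpha_i c_i.
\end{align*}
The weights $\alpha_i$ sum to at most $4k$. They are at most $4$ on $H'$, and at most $\min\{10,12k/n\}$ on $H$, because $|H| \geq n/6$. So, with $\lambda = \max\{4,\min\{10,12k/n\}\}$, the numbers $\alpha_i/\lambda$ lie in $[0,1]$ and sum to at most $k$. Under these two constraints, a weighted sum of the $c_i$ is largest when the $k$ largest of them have weight $1$. Hence $\sum_{i} \alpha_i c_i \leq \lambda \cdot \TC_k(\bo)$, and the ratio is at most $1+\lambda$.
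\end{proof}

\section{Open problems} \label{sec:open}
We have shown that the guarantees of {\sc Conditional-Median} follow from one displacement bound and one count. Since $11$ and $5$ are tight for this mechanism, better constants require a different one. \citet{kanellopoulos2026} proved that no deterministic strategyproof mechanism has a social cost ratio below $7$, even when every agent approves exactly one facility. On such instances their cost model coincides with ours, so the best deterministic ratio here lies between $7$ and $11$. It would be interesting to determine it, and to find the exact ratio of {\sc Conditional-Median} for $\TC_k$ at all intermediate values of $k$.

\end{document}
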